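# A direct proof of the safe screening rule for Laplacian support vector machine

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-supervised learning; Support vector machine; Safe screening; Quadratic programming

## Abstract

The safe screening rule (SSR) of Yang and Xu (2018) uses a solution of the Laplacian support vector machine (LapSVM) at one pair of parameters to fix dual variables at another pair. This paper gives a direct proof of the rule, consisting of a sign observation in one variable, one identity and the Cauchy–Schwarz inequality. No variational inequality, Lagrange multiplier or matrix factorization is used. The proof also covers singular kernels and parameters taken in any order. The published statement needs one correction: it prints the factor $Q_{ii}$ where its derivation gives $\sqrt{Q_{ii}}$. We prove the rule with $\sqrt{Q_{ii}}$, which implies the printed rule when $Q_{ii}\ge1$. Exact examples show that no smaller factor is safe, so the printed rule can fail at every value $0<Q_{ii}<1$.

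## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik (1995) is trained by solving a convex quadratic programming problem (QPP). LapSVM (Belkin et al., 2006) extends it to semi-supervised learning through a graph regularizer on labeled and unlabeled samples. The model has two regularization parameters, and selecting them requires many QPPs to be solved.

Safe screening lowers this cost by determining part of each solution in advance. It was introduced for features by El Ghaoui et al. (2012) and for SVM samples by Ogawa et al. (2013). Wang et al. (2014) derived the DVI rule from variational inequalities for the dual problem. Their setting corresponds to two dual Hessians that are proportional. Yang and Xu (2018) extended the method to LapSVM, where the Hessians need not be proportional. Their Theorem 4 is the subject of this paper.

The proofs of Wang et al. and of Yang and Xu have the same plan. The Karush–Kuhn–Tucker (KKT) conditions relate dual variables to margins. Two variational inequalities and a factorization of the Hessian then give a ball containing an image of the solution. Finally, each margin is bounded over the ball. The plan is used again for $\nu$-SVM by Yang et al. (2024).

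Safe balls have also been obtained from an enlarged primal problem (Ogawa et al., 2014), from firm nonexpansiveness of projections (Wang et al., 2015; Malti and Herzet, 2016), and from a refined Fenchel–Young inequality (Tran et al., 2023). These methods supply the ball, and optimality conditions are then needed separately to turn it into a rule.

Our starting point is that the relation between dual variables and margins, which the rule needs in any case, is enough to prove the estimate as well. This paper makes three contributions.

(i) The SSR is proved from that relation alone, by a short calculation in the dual variables.

(ii) The proof needs neither invertible kernel and Hessian matrices nor increasing parameters.

(iii) A missing square root in the published statement is restored, and the corrected factor is shown to be the smallest safe one.

Section 2 recalls the model and the published rule. Section 3 contains the proof and compares it with earlier ones. Section 4 gives the examples for (iii), which play no part in the proof. Section 5 concludes.

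## 2. Related works

Suppose there are $l$ samples with labels $y_i\in\{1,-1\}$ and $u$ unlabeled samples. The kernel matrix $K$ and the graph Laplacian $L$ are symmetric positive semidefinite matrices of order $l+u$. Write $K_{[i]}$ for the $i$-th row of $K$, $e$ for a vector of ones and $e_i$ for the $i$-th unit vector. For $\gamma_1,\gamma_2>0$, LapSVM with the bias absorbed into the kernel is

$$
\min_{\alpha\in R^{l+u}}\ \gamma_1\alpha^TK\alpha+\gamma_2\alpha^TKLK\alpha+\sum_{i=1}^l\max\{0,\,1-y_iK_{[i]}\alpha\}. \tag{1}
$$

Let $Y=\mathrm{diag}(y_1,\dots,y_l)$, $J=[I\ \ 0]\in R^{l\times(l+u)}$ and $M=2\gamma_1I+2\gamma_2LK$. The eigenvalues of $LK$ are nonnegative, so $M$ is invertible. The SSR is a statement about the dual QPP

$$
\min_{x\in[0,1]^l}\ g(x)=\tfrac12x^TQx-e^Tx,\qquad Q=YJKM^{-1}J^TY. \tag{2}
$$

The matrix $Q$ is symmetric positive semidefinite, because

$$
KM^{-1}=M^{-T}(2\gamma_1K+2\gamma_2KLK)M^{-1}. \tag{3}
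$$

A minimizer $\beta$ of (2) gives the classifier $\alpha^*=M^{-1}J^TY\beta$. By the definition of $Q$, its margins $m_i=y_iK_{[i]}\alpha^*$ form the vector $m=Q\beta$. Put

$$
\mathcal R=\{i:m_i>1\},\qquad \mathcal L=\{i:m_i<1\}.
$$

Now let $Q_0$ be the Hessian at previous parameters $(\gamma_1^{(0)},\gamma_2^{(0)})$. Let $b$ be a known minimizer there, with margins $m^0=Q_0b$. Yang and Xu write $\beta^*$, $\beta^{*(0)}$ and $Q^{(0)}$ for our $\beta$, $b$ and $Q_0$. With $H=Q+Q_0$ and $Q$ invertible, set

$$
c=\tfrac12Hb,\qquad \rho=b^T\big(\tfrac14HQ^{-1}H-Q_0\big)b. \tag{4}
$$

For $\gamma_1>\gamma_1^{(0)}>0$ and $\gamma_2>\gamma_2^{(0)}>0$, their Theorem 4 asserts two tests of the form

$$
c_i-\kappa\sqrt\rho>1\ \Longrightarrow\ i\in\mathcal R\ \text{ and }\ \beta_i=0, \tag{5}
$$

$$
c_i+\kappa\sqrt\rho<1\ \Longrightarrow\ i\in\mathcal L\ \text{ and }\ \beta_i=1. \tag{6}
$$

The printed statement has $\kappa=Q_{ii}$. In its proof, however, $\kappa$ is the norm of the $i$-th row of a matrix $Z$ with $ZZ^T=Q$. This norm is $\sqrt{Q_{ii}}$, and the root is lost in the last displayed formula. The theorem to be proved is therefore (5)–(6) with $\kappa=\sqrt{Q_{ii}}$. Section 4 shows that the correction is necessary.

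## 3. A direct proof of the safe screening rule

We first compare the two solutions one sample at a time. The rule and its sequential version follow.

### 3.1. Motivations

When the parameters change, the dual variable and the margin of a sample never move in the same direction.

**Lemma 1.** *For every $j$,*

$$
m_j>1\Rightarrow\beta_j=0,\qquad m_j<1\Rightarrow\beta_j=1, \tag{7}
$$

*and likewise for $m^0$ and $b$. Consequently $(\beta_j-b_j)(m_j-m_j^0)\le0$.*

**Proof.** The $j$-th partial derivative of $g$ at $\beta$ is $m_j-1$. At a minimizer on $[0,1]$, a derivative can be positive only at $0$ and negative only at $1$. This gives (7), and the same argument applies to $b$.

If $\beta_j>b_j$, then $\beta_j\ne0$ and $b_j\ne1$, so $m_j\le1\le m_j^0$. The case $\beta_j<b_j$ is symmetric. ∎

### 3.2. The safe screening rule for LapSVM

Choose a vector $z$ and define $\rho$ by

$$
Qz=c=\tfrac12(Q+Q_0)b,\qquad \rho=z^TQz-b^TQ_0b. \tag{8}
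$$

If $Q$ is invertible, as the published rule requires, then $z=\frac12Q^{-1}Hb$ and $\rho$ is exactly the number in (4). Remark 1 shows that $z$ exists for singular $Q$ too.

**Theorem 2** (*SSR*). *For any two pairs of positive parameters and any corresponding minimizers $b$ and $\beta$ of (2), we have $\rho\ge0$ and*

$$
|m_i-c_i|\le\sqrt{Q_{ii}}\,\sqrt\rho,\qquad i=1,\dots,l. \tag{9}
$$

*The tests (5) and (6) are valid for $\kappa=\sqrt{Q_{ii}}$ and for every larger $\kappa$.*

**Proof.** Expanding with (8) and applying Lemma 1 gives

$$
\begin{aligned}
(\beta-z)^TQ(\beta-z)&=\beta^TQ\beta-\beta^T(Q+Q_0)b+b^TQ_0b+\rho\\
&=\sum_{j=1}^l(\beta_j-b_j)(m_j-m_j^0)+\rho\ \le\ \rho .
\end{aligned} \tag{10}
$$

In particular $\rho\ge0$. By the Cauchy–Schwarz inequality for the positive semidefinite form $Q$,

$$
(m_i-c_i)^2=\big(e_i^TQ(\beta-z)\big)^2\le Q_{ii}\,(\beta-z)^TQ(\beta-z)\le Q_{ii}\,\rho ,
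$$

which is (9). Hence the hypothesis of (5) forces $m_i>1$, and that of (6) forces $m_i<1$. In each case (7) gives the value of $\beta_i$. ∎

When $Q_{ii}\ge1$, the printed factor $\kappa=Q_{ii}$ is at least $\sqrt{Q_{ii}}$, so Theorem 2 contains the printed rule in that range.

The published result, in its corrected form, is now proved. The next two remarks extend it to singular matrices and verify the standard link between (1) and (2).

**Remark 1** (*singular matrices*). For $x\in R^l$, put $v=J^TYx$ and $w=M^{-1}v$. By (3), $x^TQx=0$ if and only if $Kw=0$. Since $M$ is invertible and acts on $\ker K$ as multiplication by $2\gamma_1$, this is equivalent to $Kv=0$. Thus $\ker Q=\ker(KJ^TY)$ for all positive parameters. The symmetric matrices $Q$ and $Q_0$ therefore have the same range, and $Qz=c$ is solvable.

**Remark 2** (*the primal problem*). The objective of (1) is bounded below by the convex quadratic

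$$
h(\alpha)=\gamma_1\alpha^TK\alpha+\gamma_2\alpha^TKLK\alpha+\beta^T(e-YJK\alpha).
$$

Its gradient $KM\alpha-KJ^TY\beta$ vanishes at $\alpha^*$, and by (7) the two functions agree there. So $\alpha^*$ solves (1). Any other solution $\alpha$ also minimizes $h$, which forces $K(\alpha-\alpha^*)=0$. Thus $m$ is the margin vector of every primal solution.

### 3.3. The sequential rule

In parameter selection, each solution serves as the reference for the next problem.

**Corollary 3** (*Sequential SSR*). *Let $(\gamma_1^{(k)},\gamma_2^{(k)})$, $k=0,\dots,T$, be positive parameter pairs in any order, with Hessians $Q^{(k)}$. Algorithm 1 returns a minimizer of (2) for every $k$.*

> **Algorithm 1.** Sequential screening for LapSVM.
>
> Solve (2) with $Q^{(0)}$ to obtain $\beta^{(0)}$. For $k=0,\dots,T-1$:
>
> 1. Set $Q_0=Q^{(k)}$, $Q=Q^{(k+1)}$ and $b=\beta^{(k)}$. Compute $c$ and $\rho$ from (8).
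> 2. Fix $x_i=0$ if $c_i-\sqrt{Q_{ii}\rho}>1$, and fix $x_i=1$ if $c_i+\sqrt{Q_{ii}\rho}<1$.
> 3. Solve (2) over the remaining coordinates, and call the resulting vector $\beta^{(k+1)}$.

**Proof.** Suppose $\beta^{(k)}$ is optimal. By Theorem 2, every minimizer of the next problem has the values fixed in step 2. The problem in step 3 therefore has the same minimizers as the full problem, and the claim follows by induction. ∎

Step 1 solves a system with the new Hessian. Accordingly, the matrix $(Q^{(k)})^{-1}$ in Corollary 5 of Yang and Xu (2018) should read $(Q^{(k+1)})^{-1}$.

### 3.4. Comparison with earlier proofs

Table 1 lists the ingredients of the two closest proofs and of ours. All three complete a square and use the Cauchy–Schwarz inequality.

**Table 1.** Ingredients and scope of the proofs.

| | Wang et al. (2014) | Yang and Xu (2018) | This paper |
|---|---|---|---|
| Margins to dual variables | KKT conditions | KKT conditions | Sign of a derivative, (7) |
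| Comparison of the solutions | Two variational inequalities | Two variational inequalities | (7) again |
| Auxiliary factors | Data matrix $Z$ | $G$, $Z$ and $Z^{-1}$ | None |
| Scope | Proportional Hessians | Invertible $K$, increasing parameters | Any $K\succeq0$, any positive parameters |

Two things shorten the argument. First, optimality enters only through (7), so no second optimality principle has to be stated and applied. Second, the square is completed in the dual variables, which removes the factorizations and the passage back from the ball to the margins. It also avoids the symbol $Z^{-1}$, which in Yang and Xu (2018) refers to an $l\times(l+u)$ matrix and has to be read as a pseudoinverse.

The gain is one of economy, and the underlying geometry is not new. Summing the inequalities of Lemma 1 gives the inequality that both earlier papers obtain by adding variational inequalities. It expresses the monotonicity of the normal cone of a box, in the sense of Minty (1962), and (10) describes their ball in dual coordinates. Related perturbation estimates for QPPs go back at least to Daniel (1973). Bounding a gradient coordinate by Cauchy–Schwarz in the Hessian form is also standard; Gladin and Ibodova (2026, Section 4.1) do so for a different, gap-based interval.

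## 4. Numerical examples

All calculations in this section are exact. We take $(\gamma_1,\gamma_2)=\lambda(\gamma_1^{(0)},\gamma_2^{(0)})$ with $\lambda>1$. Then $Q_0=\lambda Q$, and (8) with $z=\frac{\lambda+1}2b$ gives

$$
c=\frac{\lambda+1}2\,Qb,\qquad \sqrt\rho=\frac{\lambda-1}2\sqrt{b^TQb}. \tag{11}
$$

### 4.1. A two-point dataset

Take two positive samples, joined by an edge, whose Gaussian kernel value is $1/2$:

$$
K=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad L=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

Let $(\gamma_1,\gamma_2)=(2/3,4/3)$ and $\lambda=2$. The eigenvalues of $Q$ on $(1,1)^T$ and $(1,-1)^T$ are $9/8$ and $1/8$. Hence

$$
Q_{ii}=\tfrac58,\qquad \beta=\tfrac89e,\qquad b=\tfrac49e,\qquad c_i=\tfrac34,\qquad\sqrt\rho=\tfrac13 .
$$

Since $c_i+Q_{ii}\sqrt\rho=23/24<1$, the printed test sets both dual variables to $1$, although their true value is $8/9$. The corrected test makes no claim, because $\frac34+\frac13\sqrt{5/8}>1$.

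### 4.2. Optimality of the factor

The failure affects both tests, and it persists with two classes and unlabeled samples.

**Proposition 4.** *Let $q>0$ and $0\le\kappa<\sqrt q$. Each of (5) and (6) fails for some LapSVM instance and index $i$ with $Q_{ii}=q$, invertible $K$ and strictly increasing parameters. The instance can contain both classes and any number of unlabeled samples.*

**Proof.** We first show that every positive definite $l\times l$ matrix $P$ with $l\ge2$ occurs as $Q$. Choose any labels and any $u$. Let $L$ be the Laplacian of the complete graph with unit weights, and put $S=\mathrm{diag}(YPY,I_u)$. Take $\gamma_2>0$ so small that $S^{-1}-2\gamma_2L\succ0$. Then take $\gamma_1$ so large that

$$
K=2\gamma_1(S^{-1}-2\gamma_2L)^{-1}\succ ee^T.
$$

Since $K-ee^T$ is a Gram matrix, $K$ is a linear kernel matrix with absorbed bias. Moreover $KM^{-1}=(2\gamma_1K^{-1}+2\gamma_2L)^{-1}=S$, so $Q=P$.

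It remains to choose $Q$ and $\lambda$. Fix $a$ with $\kappa<a<\sqrt q$.

*Test (5).* Take $s>\max\{1,\,a,\,2/(a-\kappa)\}$, $\lambda=s^2$ and

$$
Q=\begin{pmatrix}1/s^2&a/s\\a/s&q\end{pmatrix}\succ0 .
$$

At $b=(1,0)^T$ the gradient of the previous objective is $(0,\,as-1)^T$ with $as>1$, so $b$ is its minimizer. By (11),

$$
c_2-\kappa\sqrt\rho=\frac a2\Big(s+\frac1s\Big)-\frac\kappa2\Big(s-\frac1s\Big)>\frac{(a-\kappa)s}2>1 .
$$

The test therefore asserts $\beta_2=0$. But this would give $m_2=a\beta_1/s<1$, and then $\beta_2=1$ by (7), a contradiction.

*Test (6).* Take $l\ge\max\{2,a^{-2}\}$, $\lambda=2$ and $Q=a^2ee^T+(q-a^2)I\succ0$. Then $Qe=\sigma e$, where $\sigma=la^2+q-a^2>la^2\ge1$. The minimizers are the interior points $\beta=e/\sigma$ and $b=e/(2\sigma)$. By (11),

$$
c_i+\kappa\sqrt\rho=\frac34+\frac\kappa4\sqrt{\frac l\sigma}\le\frac34+\frac\kappa{4a}<1 .
$$

The test asserts $\beta_i=1$, whereas $\beta_i=1/\sigma<1$. ∎

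Taking $\kappa=q$ shows that both printed tests can fail at every value $Q_{ii}=q\in(0,1)$. This range occurs in practice. For an invertible kernel matrix with unit diagonal, $KM^{-1}\preceq K/(2\gamma_1)$, so every $Q_{ii}$ is below $1$ once $\gamma_1>1/2$. These examples concern the printed formulas only, and we make no claim about the code used in the experiments of Yang and Xu (2018).

## 5. Conclusion

The SSR for LapSVM follows from the fact that the dual variable and the margin of a sample never move in the same direction. One identity and the Cauchy–Schwarz inequality turn this fact into both screening tests, for any positive semidefinite kernel and any two pairs of positive parameters. The correct factor in the tests is $\sqrt{Q_{ii}}$, and no smaller function of $Q_{ii}$ is safe. As in the original rule, the previous solution is assumed exact and only labeled samples are screened.

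## References

Belkin, M., Niyogi, P., Sindhwani, V., 2006. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. J. Mach. Learn. Res. 7, 2399–2434.

Cortes, C., Vapnik, V., 1995. Support-vector networks. Mach. Learn. 20, 273–297.

Daniel, J.W., 1973. Stability of the solution of definite quadratic programs. Math. Program. 5, 41–53.

El Ghaoui, L., Viallon, V., Rabbani, T., 2012. Safe feature elimination in sparse supervised learning. Pac. J. Optim. 8, 667–698.

Gladin, E., Ibodova, E., 2026. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240.

Malti, A., Herzet, C., 2016. Safe screening tests for LASSO based on firmly non-expansiveness. In: Proceedings of IEEE ICASSP.

Minty, G.J., 1962. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346.

Ogawa, K., Suzuki, Y., Suzumura, S., Takeuchi, I., 2014. Safe sample screening for support vector machines. arXiv:1401.6740.

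Ogawa, K., Suzuki, Y., Takeuchi, I., 2013. Safe screening of non-support vectors in pathwise SVM computation. In: Proceedings of ICML, PMLR 28, pp. 1382–1390.

Tran, T.-L., Elvira, C., Dang, H.-P., Herzet, C., 2023. One to beat them all: "RYU" – a unifying framework for the construction of safe balls. arXiv:2312.00640.

Wang, J., Wonka, P., Ye, J., 2014. Scaling SVM and least absolute deviations via exact data reduction. In: Proceedings of ICML, PMLR 32, pp. 523–531.

Wang, J., Wonka, P., Ye, J., 2015. Lasso screening rules via dual polytope projection. J. Mach. Learn. Res. 16, 1063–1101.

Yang, Z., Chen, W., Zhang, H., Xu, Y., Shi, L., Zhao, J., 2024. A safe screening rule with bi-level optimization of $\nu$ support vector machine. arXiv:2403.01769.

Yang, Z., Xu, Y., 2018. A safe screening rule for Laplacian support vector machine. Eng. Appl. Artif. Intell. 67, 309–316.
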